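\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Orth}{\mathbb{O}}
\newcommand{\Simp}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Threshold Proof of the Value Theorem for\\ Single Period Multi-Player Stopping Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Guo's value theorem for a single period game in which each player either exercises for a fixed payoff, or stays and bears a share of the cost caused by those who exercise. The shares are generated by positive parameters whose sum is at most one. The theorem states that an optimal equilibrium exists in pure strategies, and that the value is a projection onto an orthant (a limit of such projections when the sum is one). We write the equilibrium down: each player compares his exercise payoff with the worst outcome of staying. These worst outcomes are governed by a single threshold, from which both saddle point inequalities and the projection formula are verified directly. No induction, subgames, complementarity theory or results on unilaterally competitive games are used.

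\medskip
\noindent\textbf{Keywords:} Dynkin game, redistribution game, optimal equilibrium, threshold, projection.\\
\noindent\textbf{AMS Subject Classification:} 91A06, 91A10, 60G40.
\end{abstract}

\section{Introduction}

In the stopping game of Dynkin \cite{dynkin}, two players with opposite interests each decide when to end play. Kifer \cite{kifer} used it to price game options. To price a contract between many parties in the same way, one wants an equilibrium whose payoff every party can secure, however the others behave. Such an equilibrium is called optimal.

Guo and Rutkowski \cite{gr2012} found a zero-sum multi-player game with this property, in which the cost of exercise is redistributed among the players who stay. Guo \cite{guo} removed the zero-sum restriction; see also \cite{gr2014}. The main results of \cite{guo}, Theorems 3.7 and 4.9, state that the single period game has an optimal equilibrium in pure strategies, and identify both the equilibrium and the value by a projection onto an orthant.

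Two methods of proof are known to us. In \cite{guo}, a Nash equilibrium is built by induction on the number of players, after showing that subgames have the same form as the game. It is optimal because the game is weakly unilaterally competitive (WUC), by a theorem of Kats and Thisse \cite{kats} and De Wolf \cite{dewolf}. A second induction, supported by geometric lemmas, gives the projection formula. Later, Guo and Rutkowski \cite{gr2016} placed the game in a larger class of affine games, whose Nash equilibria correspond to solutions of a linear complementarity problem. That route uses the existence and uniqueness theorem for such problems with $\mathcal P$-matrices \cite{cps}. It again relies on subgames and the WUC property, and it treats separately the singular matrices needed for constant sum games.

This paper starts from the guarantees instead of from a Nash equilibrium. All players who stay are charged at a common rate, which depends on the set of exercising players. The largest possible rate $\lambda$ therefore tells every player the worst outcome of staying, and hence his maximin strategy. One inequality then shows that these strategies are best responses to each other. The argument is the same whether or not the game is constant sum.

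The main results are Theorems \ref{thmvalue} and \ref{thmproj}, which recover the two theorems of \cite{guo} under their original assumptions: positive weight parameters with sum at most one, and arbitrary real payoffs. They also give a closed formula for the value. Two companion results, not needed for the main proofs, are recovered as well: every Nash equilibrium is optimal (Proposition \ref{propnash}), and the constant sum game obeys the simplex formula of \cite{gr2012} (Proposition \ref{propsimplex}). The multiple period extensions in \cite{guo} and the general affine games of \cite{gr2016} are not treated.

Two ideas are borrowed from optimisation. Projection onto a simplex is well known to be given by a scalar threshold; see Held, Wolfe and Crowder \cite{held}, Wang and Carreira-Perpi\~n\'an \cite{wang} and Condat \cite{condat}. Turning the maximisation of a ratio into that of a sum, as in Lemma \ref{lemkey}, is the device of Dinkelbach \cite{dinkelbach}. What is added here is the choice of the threshold as a worst case over \emph{proper} subsets of players, and the direct verification of the saddle point inequalities that this choice allows.

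Section \ref{secequi} recalls the solution concepts. Section \ref{secgame} defines the game and solves it. Section \ref{secproj} identifies the value with the projection. The appendix deals with arbitrary Nash equilibria.

\section{Equilibrium and Value}\label{secequi}

Let $\M=\{1,\ldots,m\}$ be the set of players, each with finitely many strategies. All strategies in this paper are pure. A profile is written $s=[s_k,s_{-k}]$ when player $k$ is singled out, and the payoff vector is $\bm V(s)=[V_1(s),\ldots,V_m(s)]$.

\begin{definition}[Equilibria and Value]
A profile $s^*$ is an \emph{optimal equilibrium} if
\begin{equation}\label{eqsaddle}
V_k([s_k^*,s_{-k}])\geq V_k(s^*)\geq V_k([s_k,s_{-k}^*])\quad\text{for all }k,\ s_k,\ s_{-k}.
\end{equation}
It is a \emph{Nash equilibrium} if the second inequality holds for all $k$ and $s_k$. A vector $\bm V^*$ is the \emph{value} of the game if, for all $k$,
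\[
V_k^*=\max_{s_k}\min_{s_{-k}}V_k([s_k,s_{-k}])=\min_{s_{-k}}\max_{s_k}V_k([s_k,s_{-k}]).
\]
\end{definition}

By \eqref{eqsaddle}, the maximin is at least $V_k(s^*)$ and the minimax is at most $V_k(s^*)$. The maximin never exceeds the minimax. So if an optimal equilibrium exists, the game has a value, and every optimal equilibrium pays exactly this value.

\section{The Single Period Game}\label{secgame}

For $\bm x\in\R^m$ and $\E\subseteq\M$, write $x(\E)=\sum_{i\in\E}x_i$. Write $t^+=\max\{t,0\}$. The notation $\E\subsetneq\M$ allows $\E$ to be empty. The following is the game of \cite[Definitions 3.3 and 3.6]{guo}.

\begin{definition}[Game]\label{defgame}
The game $\G$ has the following data:
\begin{itemize}
\item exercise payoffs $\bm X\in\R^m$ and terminal payoffs $\bm P\in\R^m$, whose difference is denoted by $\bm d=\bm X-\bm P$;
\item parameters $a_1,\ldots,a_m>0$ with $a(\M)\leq1$.
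\end{itemize}
Simultaneously, each player $k$ chooses to \emph{exercise} ($s_k=0$) or to \emph{stay} ($s_k=1$). If $\E$ is the set of exercising players, then
\[
V_k(s)=\begin{cases}X_k,&k\in\E,\\ P_k-w_k(\E)\,d(\E),&k\notin\E,\end{cases}
\qquad\text{where}\quad w_k(\E)=\frac{a_k}{1-a(\E)}.
\]
\end{definition}

For $k\notin\E$ we have $1-a(\E)\geq a_k>0$, so $0<w_k(\E)\leq1$.

\subsection{Choice of Threshold}

A player $k$ who stays is charged $a_k$ times the rate $d(\E)/(1-a(\E))$. Since he stays, $\E$ is a proper subset of $\M$. This suggests taking the worst rate over all proper subsets.

\begin{definition}[Threshold]
Set
\begin{equation}\label{eqthreshold}
\lambda=\max_{\E\subsetneq\M}\frac{d(\E)}{1-a(\E)},\qquad v_k=\max\{X_k,\ P_k-a_k\lambda\}.
\end{equation}
The \emph{gain} of player $k$ is $g_k=d_k+a_k\lambda$, and $\E^*=\{k\in\M: g_k\geq0\}$.
\end{definition}

The gain is the amount by which $X_k$ exceeds $P_k-a_k\lambda$. Hence
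\begin{equation}\label{eqv}
v_k=P_k-a_k\lambda+g_k^+,\qquad\qquad k\in\E^*\iff v_k=X_k.
\end{equation}

\subsection{Existence of the Value}

\begin{theorem}[Value by Threshold]\label{thmvalue}
In the game $\G$ of Definition \ref{defgame}, the profile $s^*$ with exercise set $\E^*$ is an optimal equilibrium, and the value is $\bm V^*=\bm V(s^*)=\bm v$.
\end{theorem}

The proof needs only a restatement of the definition of $\lambda$ in terms of gains.

\begin{lemma}\label{lemkey}
For every $\E\subsetneq\M$ we have $g(\E)\leq\lambda\leq g(\E^*)$.
\end{lemma}
\begin{proof}
Clearing the denominator in \eqref{eqthreshold} gives $g(\E)=d(\E)+a(\E)\lambda\leq\lambda$, with equality for a maximising set. No set has a larger total gain than $\E^*$, which collects exactly the non-negative gains.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmvalue}]
Fix a player $k$.

\emph{If $k$ follows $s^*$, he receives at least $v_k$.} If $k\in\E^*$, he receives $X_k=v_k$. Otherwise he stays, and by the definition of $\lambda$ he receives at least $P_k-a_k\lambda=v_k$.

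\emph{If the others follow $s^*$, he receives at most $v_k$.} Exercising pays $X_k\leq v_k$. If he stays, the exercise set is $\E=\E^*\setminus\{k\}$. Since $w_k(\E)(1-a(\E))=a_k$, his payoff is
\begin{equation}\label{eqstay}
P_k-w_k(\E)\,d(\E)=P_k-a_k\lambda+w_k(\E)\big(\lambda-g(\E)\big).
\end{equation}
By Lemma \ref{lemkey}, $\lambda-g(\E)\leq g(\E^*)-g(\E)=g_k^+$. As $0<w_k(\E)\leq1$, the payoff is at most $P_k-a_k\lambda+g_k^+=v_k$.

The two bounds give $V_k(s^*)=v_k$, and are then the inequalities \eqref{eqsaddle}.
\end{proof}

In \cite{guo}, the WUC property also shows that the value is attained by all Nash equilibria. This too follows from \eqref{eqstay}.

\begin{proposition}\label{propnash}
Every Nash equilibrium of $\G$ is optimal, and so has payoff $\bm v$.
\end{proposition}

The proof is in Appendix \ref{appnash}.

\section{The Value as a Projection}\label{secproj}

Put $\alpha=1-a(\M)\geq0$ and $\delta=g(\E^*)-\lambda$, and consider the orthant
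\[
\Orth=\{\bm y\in\R^m: y_i\geq X_i\text{ for all }i\in\M\},
\]
which contains $\bm v$. By Lemma \ref{lemkey}, $\delta\geq0$, and $\delta=0$ unless $\E^*=\M$. So for $i\notin\E^*$ both $g_i^+$ and $\delta$ vanish, while for $i\in\E^*$ we have $v_i=X_i$. Therefore
\begin{equation}\label{eqsigns}
g_i^+(y_i-v_i)\geq0\quad\text{and}\quad\delta\,(y_i-v_i)\geq0\qquad\text{for all }\bm y\in\Orth,\ i\in\M.
\end{equation}
Moreover, \eqref{eqv} and its sum over all players give
\begin{equation}\label{eqgrad}
\frac{v_i-P_i}{a_i}=\frac{g_i^+}{a_i}-\lambda,\qquad v(\M)-P(\M)=\delta+\alpha\lambda.
\end{equation}

As in \cite{gr2016}, projections will be recognised by the usual variational inequality. For any inner product, if $\bm v$ lies in a set $\mathbb K$ and
\begin{equation}\label{eqvi}
\langle\bm v-\bm P,\bm y-\bm v\rangle\geq0\quad\text{for all }\bm y\in\mathbb K,
\end{equation}
then expanding the square gives $\norm{\bm y-\bm P}^2\geq\norm{\bm v-\bm P}^2+\norm{\bm y-\bm v}^2$. So $\bm v$ is the unique point of $\mathbb K$ nearest to $\bm P$.

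\subsection{Projection onto the Orthant}

The next definition is that of \cite[Definitions 4.7 and 4.11]{guo}.

\begin{definition}[Projection]\label{defproj}
If $\alpha>0$, then $\pi_\Orth(\bm P)$ is the point of $\Orth$ nearest to $\bm P$ for the inner product
\[
\langle\bm x,\bm y\rangle=\sum_{i\in\M}\frac{x_iy_i}{a_i}+\frac{x(\M)\,y(\M)}{\alpha}.
\]
If $\alpha=0$, then $\pi_\Orth(\bm P)$ is the limit, as $\epsilon\downarrow0$, of the projections defined by the parameters $a_i^\epsilon=a_i-\epsilon/m$, whose sum is $1-\epsilon$.
\end{definition}

\begin{theorem}[Value as Projection]\label{thmproj}
In the game $\G$ of Definition \ref{defgame}, $\pi_\Orth(\bm P)$ exists and equals the value. It is attained by the optimal equilibrium in which player $i$ exercises if and only if $[\pi_\Orth(\bm P)]_i=X_i$.
\end{theorem}
\begin{proof}
By Theorem \ref{thmvalue} and \eqref{eqv}, it is enough to show $\pi_\Orth(\bm P)=\bm v$. If $\alpha>0$, then \eqref{eqgrad} and \eqref{eqsigns} give, for all $\bm y\in\Orth$,
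\[
\langle\bm v-\bm P,\bm y-\bm v\rangle=\sum_{i\in\M}\Big(\frac{g_i^+}{a_i}+\frac{\delta}{\alpha}\Big)(y_i-v_i)\geq0,
\]
which is \eqref{eqvi}. If $\alpha=0$, this shows that for small $\epsilon>0$ the projection defined by $\bm a^\epsilon$ is given by \eqref{eqthreshold} with $\bm a^\epsilon$ in place of $\bm a$. Only proper subsets occur in \eqref{eqthreshold}, so every denominator is still positive at $\epsilon=0$. The formula is therefore continuous there, and the limit is $\bm v$.
\end{proof}

\begin{remark}
The value can be computed without examining all subsets. Number the players so that $d_1/a_1\geq\cdots\geq d_m/a_m$, and let $\lambda'\leq\lambda$ be the largest rate among the $m$ sets $\{1,\ldots,j\}$, $0\leq j<m$. Then $v_k=\max\{X_k,P_k-a_k\lambda'\}$.

Indeed, if $\E^*\neq\M$, then $\E^*$ is one of these sets and $g(\E^*)=\lambda$, so $\lambda'=\lambda$. If $\E^*=\M$, then player $m$ does not profit from staying alone, so $\lambda'\geq-d_m/a_m\geq-d_k/a_k$ for all $k$, and the formula returns $X_k=v_k$. This is the analogue of the sorting algorithm for the simplex \cite{held,wang}.
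\end{remark}

\subsection{The Constant Sum Case}

When $\alpha=0$, the limit in Definition \ref{defproj} can be replaced by the description found in \cite{gr2012} and restated in \cite[Theorem 4.6]{guo}.

\begin{proposition}\label{propsimplex}
Suppose $a(\M)=1$. If $X(\M)>P(\M)$, then everyone exercises in $s^*$ and the value is $\bm X$. Otherwise the value is the point of the simplex $\Simp=\{\bm y\in\Orth: y(\M)=P(\M)\}$ nearest to $\bm P$ for the inner product $\langle\bm x,\bm y\rangle^0=\sum_i x_iy_i/a_i$.
\end{proposition}
\begin{proof}
By \eqref{eqgrad}, $v(\M)-P(\M)=\delta$. If $\delta>0$, then $\E^*=\M$ and $\bm v=\bm X$, so $X(\M)>P(\M)$. If $\delta=0$, then $\bm v\in\Simp$, so $X(\M)\leq P(\M)$. In that case every $\bm y\in\Simp$ has $y(\M)=v(\M)$, and \eqref{eqgrad} and \eqref{eqsigns} give
\[
\langle\bm v-\bm P,\bm y-\bm v\rangle^0=\sum_{i\in\M}\frac{g_i^+}{a_i}(y_i-v_i)\geq0.\qedhere
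\]
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{propnash}}\label{appnash}

\begin{proof}
Let $\E$ be the exercise set of a Nash equilibrium. The payoff of an exercising player does not depend on the others. So we may assume $\E\neq\M$, and need only check the first inequality of \eqref{eqsaddle} for players who stay. For this it suffices that the rate $\mu=d(\E)/(1-a(\E))$ is the largest possible.

Put $h_i=d_i+a_i\mu$, so that $h(\E)=\mu$. Exercising pays player $k$ the amount $X_k=P_k-a_k\mu+h_k$.
\begin{itemize}
\item If $k\notin\E$, staying pays $P_k-a_k\mu$, so the Nash property gives $h_k\leq0$.
\item If $k\in\E$, let $w=w_k(\E\setminus\{k\})$. Then $w<1$, because $a(\E)<1$. The identity \eqref{eqstay} is purely algebraic, and holds with $\mu$, $h$, $\E\setminus\{k\}$ in place of $\lambda$, $g$, $\E$. Thus staying would pay $P_k-a_k\mu+wh_k$. The Nash property gives $wh_k\leq h_k$, so $h_k\geq0$.
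\end{itemize}
Hence $h(\F)\leq h(\E)=\mu$ for every $\F\subsetneq\M$, that is, $d(\F)/(1-a(\F))\leq\mu$.
\end{proof}

\end{document}
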